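\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\spriss}{\textsf{SPRISS}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Approximating Frequent $k$-mers\\ with the Optimal Number of Sampled Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many analyses of sequencing data use only the $k$-mers whose frequency reaches a threshold $\theta$, and these can be sought in a random sample of the reads. The guarantee of \spriss, the reference algorithm for this task, ensures that a $k$-mer is reported only if its frequency is at least $L\theta$, where $L$ is the number of $k$-mers in the longest read. In this work we remove this gap and determine how many reads the task requires. For reads of equal length over $\sigma$ symbols,
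\[
\Theta\left(\frac{\theta}{\varepsilon^2}\left(\ln\frac{\min\{\sigma,1/\theta\}}{\delta}+\frac{\ln\min\{\sigma^k,1/\theta\}}{L}\right)\right)
\]
reads are necessary and sufficient to separate frequency $\theta$ from frequency $\theta-\varepsilon$, for all $k$-mers at once, with probability $1-\delta$. For DNA reads with $L\ge\ln(1/\theta)$, the usual factor $\ln(1/\theta)$ therefore disappears. Our lower bound holds for all adaptive algorithms, both bounds extend to reads of unequal length, and their leading constants agree as $\theta,\delta\to0$. We also obtain all the guarantees of \spriss\ from a DNA sample that is smaller by a factor $\Omega(\min\{L,\ln(1/\theta)\})$.
\end{abstract}

\noindent\textbf{keywords}: frequent $k$-mers; read sampling; sample complexity; periods of strings

\section{Introduction}

Counts of $k$-mers, the substrings of length $k$, are among the most widely used summaries of a sequencing dataset. Computing all of them is expensive even with highly engineered tools~\cite{kmc}. For tasks such as the abundance-based comparison of metagenomes, it is often enough to know the \emph{frequent} $k$-mers~\cite{sakeima}.

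Frequent $k$-mers can be estimated from a sample. It is convenient to sample entire reads, since the sample is then an ordinary dataset that any $k$-mer counter can process. The difficulty is that the $k$-mers of a read are dependent. In the extreme case a read consists of $L$ overlapping copies of one $k$-mer.

Santoro, Pellegrina, and Vandin~\cite{spriss} addressed this problem with \spriss. Their main result, restated below as Proposition~\ref{prop:old}, shows that no $k$-mer of frequency below $\theta-\varepsilon$ is reported. It also shows that all $k$-mers of frequency at least $\tilde\theta$ are reported, but for a threshold $\tilde\theta\ge L\theta$. In their datasets $L$ ranges from $65$ to over $1000$. Their sample size carries a logarithmic factor, due to the pseudodimension, and comes with no lower bound.

\subsection{Our Contributions}
We determine the sample complexity of finding frequent $k$-mers from reads. In particular:
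\begin{itemize}
\item We give an explicit sample size for which every $k$-mer of frequency at least $\theta$ is reported, and none of frequency below $\theta-\varepsilon$ (Proposition~\ref{prop:main}). The key observation is that a $k$-mer of period $p$ fits about $L/p$ times in a read, while a union bound over such $k$-mers costs about $p\ln\sigma$. The product does not grow with $p$.
\item We prove a matching lower bound for every algorithm, including those that choose reads adaptively (Proposition~\ref{prop:opt}). The bounds agree up to an absolute constant in all parameters, and up to a factor $1+o(1)$ as $\theta,\delta\to0$.
\item We find the optimal order of the sample size for a full $\varepsilon$-approximation, which also requires accurate frequencies, in terms of the largest frequency in the dataset (Proposition~\ref{prop:approx}).
\item We show that all four guarantees of \spriss\ can be obtained from far fewer reads. The factor $\theta\ln(1/\theta)/\varepsilon^2$ in its sample size becomes $1/\varepsilon$ for fixed $\sigma,\delta$ and $L\ge\ln(1/\varepsilon)$ (Proposition~\ref{prop:compare}).
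\end{itemize}

\subsection{Related Works}
The closest work is \spriss~\cite{spriss}, and we know of no later improvement of its sample size. It builds on \textsc{SAKEIMA}~\cite{sakeima}, which introduced $\varepsilon$-approximations of frequent $k$-mers and samples individual positions. Both analyses use an experimental estimate for the constant in a uniform convergence theorem. All our constants are proved.

Sharper general tools depend on variances. Pellegrina and Vandin~\cite{silvan} bound sample sizes through the largest variance and the sum of the means. Local Glivenko--Cantelli theory~\cite{ck,bv} gives bounds from the sorted list of means or variances, and has recently been applied to discrete distributions~\cite{ckl}. These results do not say which variances a dataset of strings can have. Using only that frequencies sum to one and that a read has at most $L$ positions, this approach leads to the bound of Section~\ref{sec:warm}, which we regard as known and then improve. For a discrete distribution, which is the case $L=1$, bounds for threshold identification in terms of Chernoff information appear in~\cite{srk}.

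The facts on periods that we use are classical~\cite{lothaire}, as is the role of self-overlaps in the statistics of patterns~\cite{go}. Our lower bound combines a construction from periodic reads with a hypercube of hypotheses, as in Assouad's method~\cite{tsybakov}, and with exponential tilting, as in~\cite{sgb}.

\section{Preliminaries}
A dataset $\D$ is a bag of $n$ reads, each a string of length at least $k$ over an alphabet $\Sigma$ of size $\sigma\ge2$. A read $r$ has $|r|-k+1$ positions at which a $k$-mer starts. We write $L$ and $\lambda$ for the maximum and the average of this number over $\D$; they are called $\ell_{\max,\D,k}$ and $\ell_{\D,k}$ in~\cite{spriss}. Let $o_r(K)$ be the number of occurrences of $K\in\Sigma^k$ in $r$. A \emph{sample} $S$ consists of $m$ reads drawn independently and uniformly from $\D$. Define
\[
f_\D(K)=\frac1{n\lambda}\sum_{r\in\D}o_r(K),\qquad
f_S(K)=\frac1{m\lambda}\sum_{r\in S}o_r(K),\qquad
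\mu(K)=\max_{r\in\D}o_r(K).
\]
Then $\E[f_S(K)]=f_\D(K)$ and $\sum_Kf_\D(K)=1$. Throughout, $0<\varepsilon<\theta\le1$ and $0<\delta<1$.

\begin{definition}
An \emph{$\varepsilon$-separation} at threshold $\theta$ is a set of $k$-mers that contains every $K$ with $f_\D(K)\ge\theta$ and no $K$ with $f_\D(K)<\theta-\varepsilon$. An \emph{$\varepsilon$-approximation}~\cite{sakeima} is an $\varepsilon$-separation together with an estimate of the frequency of each of its members, with error at most $\varepsilon/2$.
\end{definition}

The result that we improve is the following. For a bag size $\ell\le1/(\lambda\theta)$ and $0\le y\le 1/(\ell\lambda)$, put $\psi(y)=\frac L\lambda\big(1-(1-\ell\lambda y)^{1/\ell}\big)$. Bernoulli's inequality gives $\psi(y)\ge Ly$.

\begin{proposition}[{\cite[Proposition 6]{spriss}}]\label{prop:old}
From a sample of at least
\begin{equation}\label{eq:old}
\frac{2}{\varepsilon^2\ell\lambda^2}\left(\lfloor\log_2\min\{2\ell L,\sigma^k\}\rfloor+\ln\frac1\delta\right)
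\end{equation}
reads, grouped in bags of $\ell$, one can compute estimates $\hat f(K)$ such that, with probability at least $1-\delta$:
\begin{itemize}
\item if $f_\D(K)\ge\tilde\theta=\psi(\theta)$, then $\hat f(K)\ge\theta-\varepsilon/2$;
\item if $\hat f(K)\ge\theta-\varepsilon/2$, then $f_\D(K)\ge\theta-\varepsilon$;
\item if $f_\D(K)\ge\theta$, then $f_\D(K)\ge\hat f(K)-\varepsilon/2$;
\item if $\ell\lambda(\hat f(K)+\varepsilon/2)\le1$, then $f_\D(K)\le\psi(\hat f(K)+\varepsilon/2)$.
\end{itemize}
\end{proposition}

We measure deviations by $h(x,y)=x\ln(x/y)-x+y$, for $x\ge0$ and $y>0$. This function is homogeneous of degree one, and it increases when either argument moves away from the other. We use the standard relations
\begin{gather}
h(x,y)=\sup_{\xi\in\mathbb R}\{\xi x-(e^\xi-1)y\},\label{eq:dual}\\
\max\left\{(\sqrt x-\sqrt y)^2,\ \frac{(x-y)^2}{2\max\{x,y\}}\right\}\le h(x,y)\le\min\left\{\frac{(x-y)^2}{y},\ (x-y)\ln\frac xy\right\}.\label{eq:h}
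\end{gather}
Finally, let
\[
\alpha=\theta-\varepsilon,\qquad \tau=\frac{\varepsilon}{\ln(\theta/\alpha)}\in(\alpha,\theta),\qquad C=h(\tau,\alpha)=h(\tau,\theta).
\]
The number $C$ is the Chernoff information between Poisson distributions of means $\alpha$ and $\theta$. One of $\tau-\alpha$ and $\theta-\tau$ is at least $\varepsilon/2$, so \eqref{eq:h} gives
\begin{equation}\label{eq:C}
\varepsilon^2/(8\theta)\le C\le\varepsilon^2/\theta .
\end{equation}
Moreover, $C\sim\varepsilon^2/(8\theta)$ as $\varepsilon/\theta\to0$, and $C\sim\theta$ as $\varepsilon/\theta\to1$.

\section{Warm-Up: A Bound from the Sum of the Frequencies}\label{sec:warm}
Call $K$ \emph{misclassified} if $f_\D(K)\ge\theta$ and $f_S(K)<\tau$, or if $f_\D(K)<\alpha$ and $f_S(K)\ge\tau$. A Chernoff bound, and a union bound that weights each $k$-mer by its frequency, give the following (see Supplemental Material, Section~\ref{app:upper}).

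\begin{proposition}\label{prop:warm}
Let $R\ge1$ and $m\ge\frac{R}{\lambda C}\ln\frac4{\delta\alpha}$. With probability at least $1-\delta$, no $k$-mer with $\mu(K)\le R$ is misclassified.
\end{proposition}

To cover all $k$-mers of all datasets, we must take $R=L$. The bound then pays for $L$ repetitions in a read and, at the same time, for $1/\alpha$ different $k$-mers. The next section shows that these two costs need not be multiplied.

\section{A First Improvement: A Deviation Bound Based on Periods}
The \emph{period} $\per(K)$ is the least $p\in\{1,\dots,k\}$ such that $K[i]=K[i+p]$ for all $0\le i<k-p$.

\begin{lemma}\label{lem:per}
At most $\sigma^p$ $k$-mers have period $p$, and each of them has $\mu(K)\le\lceil L/p\rceil$.
\end{lemma}

For $y\in(0,1]$, define
\begin{equation}\label{eq:Lambda}
A_p(y)=\ln\left(\frac4\delta\min\Big\{p(p+1)\sigma^p,\frac1y\Big\}\right),\qquad
\Lambda(y)=\frac1\lambda\max_{1\le p\le k}\Big\lceil\frac Lp\Big\rceil A_p(y).
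\end{equation}

\begin{proposition}\label{prop:dev}
For any $m$, with probability at least $1-\delta$, every $K$ with $f_\D(K)>0$ satisfies
\[
h\big(f_S(K),f_\D(K)\big)<\frac{\mu(K)}{m\lambda}A_{\per(K)}\big(f_\D(K)\big)\le\frac{\Lambda(f_\D(K))}m.
\]
\end{proposition}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda(y)$ is nonincreasing, the function $y\Lambda(y)$ is nondecreasing, and
\[
\max\{LA_1(y),A_k(y)\}\le\lambda\Lambda(y)\le(L-1)A_1(y)+A_k(y)\le(L-1)\ln\frac{8\sigma}\delta+\ln\frac4{\delta y}.
\]
\end{lemma}

The proofs are in Section~\ref{app:upper}. For fixed $\sigma$ and $\delta$, the product $L\ln(1/y)$ of the warm-up has become a sum, of order $L+\ln(1/y)$.

\section{Finding Frequent $k$-mers with the Optimal Number of Reads}
The algorithm draws $m=\lceil\Lambda(\alpha)/C\rceil$ reads, passes them to any exact $k$-mer counter, and returns the pairs $(K,f_S(K))$ with $f_S(K)\ge\tau$. It uses no bags, and periods enter only through the value of $m$. The next two propositions form our main result.

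\begin{proposition}\label{prop:main}
Let $m\ge\Lambda(\theta-\varepsilon)/C$. This holds in particular if
\[
m\ge\frac{8\theta}{\lambda\varepsilon^2}\left((L-1)\ln\frac{8\sigma}\delta+\ln\frac4{\delta(\theta-\varepsilon)}\right).
\]
Then, with probability at least $1-\delta$:
\begin{itemize}
\item every $K$ with $f_\D(K)\ge\theta$ has $f_S(K)\ge\tau$;
\item every $K$ with $f_S(K)\ge\tau$ has $f_\D(K)\ge\theta-\varepsilon$;
\item every $K$ with $f_S(K)\ge\tau$ has $\big|\sqrt{f_S(K)}-\sqrt{f_\D(K)}\big|\le\sqrt C\le\varepsilon/\sqrt\theta$.
\end{itemize}
\end{proposition}

When $\varepsilon$ is very close to $\theta$, it can be cheaper to run the algorithm with a smaller $\varepsilon$. This only strengthens the guarantees.

Now fix $\sigma,k,L,\lambda,\theta,\varepsilon,\delta$, with $\lambda$ rational. Consider randomized algorithms that know these parameters and $n$, and that access the dataset by asking for the read at an index of their choice, possibly adaptively. Let $m^*$ be the least $m$ such that some algorithm making at most $m$ requests returns an $\varepsilon$-separation, with probability at least $1-\delta$, on every dataset with these parameters, whatever its size and order.

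\begin{proposition}\label{prop:opt}
Let $\theta\le1/32$ and $\delta\le1/5$, and suppose that $\lambda=L$ or $2\le\lambda\le L$.
\begin{enumerate}
\item[(i)] With absolute implied constants,
\[
m^*=\Theta\left(\frac{\theta\Lambda(\theta)}{\varepsilon^2}\right)=\Theta\left(\frac{\theta}{\lambda\varepsilon^2}\left(L\ln\frac{\min\{\sigma,1/\theta\}}\delta+\ln\min\Big\{\sigma^k,\frac1\theta\Big\}\right)\right).
\]
\item[(ii)] Along any sequence of parameters with $\theta\to0$ and $\lambda\Lambda(\theta)/L\to\infty$,
\[
m^*=(1+o(1))\,\Lambda(\theta)/C .
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:lower}. When $\theta\to0$, Lemma~\ref{lem:Lambda} shows that (ii) applies if $\delta\to0$, if $\sigma\to\infty$, or if $L=o(\ln\min\{\sigma^k,1/\theta\})$. For fixed $\sigma$ and $\delta$ and long reads, we determine $m^*$ only up to a constant factor.

Comparing (i) with the case $L=1$ gives an interpretation. Take reads of equal length, fixed $\sigma$ and $\delta$, and $\sigma^k\ge1/\theta$. In the worst case, one read is then worth $\Theta(\min\{L,\ln(1/\theta)\})$ independently sampled $k$-mers.

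An $\varepsilon$-approximation asks for additive error $\varepsilon/2$ even for the most frequent $k$-mer. Its cost is therefore governed by the largest frequency (see Section~\ref{app:approx}).

\begin{proposition}\label{prop:approx}
Let $\varphi\in[\theta,1]$, and consider datasets in which all frequencies are at most $\varphi$.
\begin{enumerate}
\item[(i)] If $m\ge12\varphi\Lambda(\varphi)/\varepsilon^2$, then $\{(K,f_S(K)):f_S(K)\ge\theta-\varepsilon/2\}$ is an $\varepsilon$-approximation with probability at least $1-\delta$.
\item[(ii)] There is an algorithm that is not given $\varphi$ and, with probability at least $1-2\delta$, returns an $\varepsilon$-approximation after drawing $O(\varphi\Lambda(\varphi)/\varepsilon^2)$ reads.
\item[(iii)] Assume the hypotheses of Proposition~\ref{prop:opt} and $\varphi>\theta$. If $\varphi=1$ or $\sigma^k\ge18kL/(\lambda\varphi)$, then any algorithm that returns an $\varepsilon$-approximation with probability at least $1-\delta$ on all these datasets needs $\Omega(\varphi\Lambda(\varphi)/\varepsilon^2)$ reads in the worst case.
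\end{enumerate}
\end{proposition}

For $\varphi=1$ the sample size is $12(L/\lambda)\ln(4/\delta)/\varepsilon^2$. Compared with \cite[Proposition 4]{spriss}, this removes the term $\log_2L$ and one factor $L/\lambda$.

\section{Comparison with \spriss}
Propositions~\ref{prop:old} and~\ref{prop:main} promise different things. To compare sample sizes on equal terms, we also give the cost of the weaker promise (see Section~\ref{app:compare}).

\begin{proposition}\label{prop:compare}
Let $7\le L\le1/\theta$ and $m\ge8\Lambda(\varepsilon/8)/(3L\varepsilon)$. The latter holds in particular if
\begin{equation}\label{eq:new}
m\ge\frac8{3\lambda\varepsilon}\left(\ln\frac{8\sigma}\delta+\frac1L\ln\frac{32}{\delta\varepsilon}\right).
\end{equation}
Then, with probability at least $1-\delta$, the estimates $\hat f(K)=2f_S(K)/L$ satisfy all four conclusions of Proposition~\ref{prop:old}, for all bag sizes $\ell$ simultaneously.
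\end{proposition}

If $L>1/\theta$, then $\tilde\theta>1$ and Proposition~\ref{prop:old} does not promise to report any $k$-mer. The rescaling by $2/L$ serves only to match the form of that proposition, whose estimates are also biased.

For $\sigma^k\ge1/\theta\ge3$, the quantity \eqref{eq:old} is at least $\theta\log_2(1/\theta)/(\lambda\varepsilon^2)$ for every $\ell$ (Section~\ref{app:compare}). For fixed $\sigma$ and $\delta$, the bound \eqref{eq:new} is thus smaller by a factor $\Omega(\min\{L,\ln(1/\theta)\})$. When $L\ge\ln(1/\varepsilon)$, it is smaller by a factor $\Omega((\theta/\varepsilon)\ln(1/\theta))$.

We ran no experiments, but both formulas can be evaluated in the setting of~\cite{spriss}. For their dataset \texttt{SRS024075} we have $\sigma=4$, $k=31$, $L=65$ and $\lambda=63.88$. They use $\delta=0.1$, $\theta=2.5\cdot10^{-8}$, $\varepsilon\approx2.48\cdot10^{-8}$ and $\ell=\lfloor0.9/(\lambda\theta)\rfloor$. Then \eqref{eq:old} is about $4.0\cdot10^7$ reads. Here $\Lambda(\varepsilon/8)=65\ln(320)/63.88$, so Proposition~\ref{prop:compare} needs about $9.7\cdot10^6$ reads.

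Separating at $\theta$ itself costs more, and at such small thresholds Proposition~\ref{prop:main} asks for more reads than this dataset contains. Proposition~\ref{prop:opt} shows that, on large datasets, the order $L\theta/(\lambda\varepsilon^2)$ cannot be avoided by any algorithm. The extra cost is due entirely to $k$-mers that repeat within a read. Indeed, by Proposition~\ref{prop:warm}, a sample of the order of \eqref{eq:old} already separates at $\theta$ all $k$-mers with bounded $\mu(K)$ when $\sigma^k\ge1/\theta$.

\section{Conclusions}
We determined how many reads must be inspected to find the frequent $k$-mers of a dataset. Thresholding the counts of a uniform sample is optimal, and asymptotically attains the best constant. The sample size is set by a trade-off between the number of $k$-mers of a given period and the number of times they fit in a read. The exact constant for a fixed alphabet, a fixed confidence and long reads remains open.

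\appendix
\section*{\Large Supplemental Material}

\section{Analysis of the Upper Bounds}\label{app:upper}
In this section we prove Lemmas~\ref{lem:per} and~\ref{lem:Lambda} and Propositions~\ref{prop:warm}--\ref{prop:main}. A $k$-mer with $f_\D(K)=0$ has $f_S(K)=0$ and satisfies all our guarantees, so we consider only the others. For a given $K$ we write
\[
f=f_\D(K),\qquad f_S=f_S(K),\qquad p=\per(K),\qquad u=m\lambda/\mu(K).
\]

\begin{proof}[Proof of Lemma~\ref{lem:per}]
A $k$-mer of period $p$ is determined by its first $p$ symbols. Suppose it occurs at two positions of a read at distance $d\ge1$. If $d<k$, then $K[i]=K[i+d]$ for $0\le i<k-d$, so $d\ge p$. If $d\ge k$, then again $d\ge p$. Hence at most $\lceil L/p\rceil$ of $L$ consecutive positions hold an occurrence.
\end{proof}

In particular, for every $K$ and every $y\in(0,1]$,
\begin{equation}\label{eq:u}
u/A_p(y)\ge m/\Lambda(y).
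\end{equation}
Directly from \eqref{eq:Lambda}, we also have
\begin{equation}\label{eq:A}
1<A_p(y)\le A_p(y')\le A_p(y)+\ln(y/y')\qquad\text{for }0<y'\le y\le1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
By \eqref{eq:A}, $A_p(y)\le A_p(y')\le A_p(y)(1+\ln(y/y'))\le A_p(y)\,y/y'$. This gives both monotonicity claims. The lower bound on $\lambda\Lambda$ follows by taking $p=1$ and $p=k$. For the upper bound, use $\lceil L/p\rceil\le(L-1)/p+1$, together with $A_p\le A_k$ and $A_p\le pA_1$. The last inequality holds because $4p(p+1)\le8^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Fix $K$. The variable $X=uf_S=\sum_{r\in S}o_r(K)/\mu(K)$ is a sum of independent variables with values in $[0,1]$, and its mean is $uf$. Thus $\E[e^{\xi X}]\le\exp((e^\xi-1)uf)$ for all real $\xi$. Markov's inequality and \eqref{eq:dual} give $\Pr(X\ge x)\le e^{-h(x,uf)}$ for $x\ge uf$, and $\Pr(X\le x)\le e^{-h(x,uf)}$ for $0\le x\le uf$. By homogeneity,
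\[
\Pr\big(u\,h(f_S,f)\ge A_p(f)\big)\le2e^{-A_p(f)}\le\frac\delta2\left(\frac1{p(p+1)\sigma^p}+f\right).
\]
Now sum over $K$. By Lemma~\ref{lem:per}, the first terms in the parentheses add up to at most $\sum_p1/(p(p+1))\le1$. The second terms add up to $1$. The total is therefore at most $\delta$. The second inequality of the proposition is \eqref{eq:u}.
\end{proof}

Let $\mathcal G$ be the event of Proposition~\ref{prop:dev}. The next lemma shows that very rare $k$-mers cause no loss, although $A_p(f)$ may be large for them.

\begin{lemma}\label{lem:side}
Suppose that $\mathcal G$ holds. Let $y\in(0,1]$ and $x\in[0,4]$, and let $K$ satisfy $u\,h(x,y)\ge A_p(y)$.
\begin{enumerate}
\item[(a)] If $x<y\le f$, then $f_S>x$.
\item[(b)] If $f\le y<x$, then $f_S<x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $f_S\le x$, then $u\,h(f_S,f)\ge u\,h(x,y)\ge A_p(y)\ge A_p(f)$, contradicting $\mathcal G$.

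(b) If $f_S\ge x$, then $h(f_S,f)\ge h(x,f)$. To contradict $\mathcal G$, it suffices to show that $u\,h(x,f)\ge A_p(f)$. Since $y-f\le y\ln(y/f)$,
\[
u\,h(x,f)=u\,h(x,y)+u\big(x\ln(y/f)-(y-f)\big)\ge A_p(y)+u(x-y)\ln(y/f).
\]
If $p(p+1)\sigma^p\le1/y$, then $A_p(f)=A_p(y)$ and we are done. Otherwise $A_p(y)=\ln(4/(\delta y))\ge\ln(x/y)$. By \eqref{eq:h}, $u(x-y)\ln(x/y)\ge u\,h(x,y)\ge A_p(y)$. Hence $u(x-y)\ge1$, and \eqref{eq:A} completes the proof.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:warm} and~\ref{prop:main}]
Suppose that $\mathcal G$ holds and that $K$ satisfies $uC\ge A_p(\alpha)$. Recall that $A_p(\alpha)\ge A_p(\theta)$. Lemma~\ref{lem:side}(a) with $(x,y)=(\tau,\theta)$ and Lemma~\ref{lem:side}(b) with $(x,y)=(\tau,\alpha)$ show that $K$ is not misclassified.

In Proposition~\ref{prop:warm}, the condition $uC\ge A_p(\alpha)$ holds whenever $\mu(K)\le R$, because $A_p(\alpha)\le\ln(4/(\delta\alpha))$. In Proposition~\ref{prop:main}, it holds for all $K$ by \eqref{eq:u}. This proves the first two items. A reported $K$ then has $f\ge\alpha$, so
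\[
(\sqrt{f_S}-\sqrt f)^2\le h(f_S,f)<\Lambda(\alpha)/m\le C.
\]
The explicit sufficient value of $m$ follows from \eqref{eq:C} and Lemma~\ref{lem:Lambda}.
\end{proof}

\section{Analysis of the Optimal Sample Size (Proposition~\ref{prop:opt})}\label{app:lower}
We assume the hypotheses of Proposition~\ref{prop:opt}. We build datasets that encode $N$ bits in the frequencies of periodic $k$-mers, and we bound the probability of recovering all the bits.

Let $p$ be the smallest index that attains the maximum in $\Lambda(\theta)$, and put
\[
\rho=\lceil L/p\rceil,\qquad M=\min\{p(p+1)\sigma^p,1/\theta\},\qquad A=A_p(\theta)=\ln(4M/\delta).
\]
We have $\sigma^{p-1}<1/\theta$, since otherwise $p>1$ and the index $p-1$ would also attain the maximum. Hence $p\le1+\log_2M$. For $\gamma$ with $2p\theta\le\gamma\le1/2$, let
\[
N=\min\left\{\Big\lceil\frac{\sigma^p}{2p}\Big\rceil,\Big\lfloor\frac\gamma{2p\theta}\Big\rfloor\right\}\ge\max\left\{1,\frac{\gamma M}{4p^3}\right\}.
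\]
Since $\delta\le1/5$ and $p\le1+2A$, this gives
\begin{equation}\label{eq:N}
\ln\frac N{4\delta}\ge\max\left\{\ln\frac54,\ A-3\ln(1+2A)-\ln\frac{64}\gamma\right\}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $m\ge m^*$, $u=m\lambda/\rho$ and $s=\ln(\theta/\alpha)$. Then
\begin{align}
(1+2\gamma)\,u\theta&\ge\ln\frac N{4\delta},\label{eq:lb1}\\
(1+16\gamma)\,uC+\sqrt{8(1+s)\,uC}&\ge\ln\frac N{4\delta}.\label{eq:lb2}
\end{align}
\end{lemma}
\begin{proof}
\emph{The reads.} A word is \emph{primitive} if it is not a power of a shorter word. A primitive word of length $p$ has $p$ distinct rotations. At most $\sigma^p/2$ words of length $p$ are not primitive: there are none for $p=1$, there are $\sigma$ for $p=2$, and there are at most $2\sigma^{\lfloor p/2\rfloor}$ for $p\ge3$. So the primitive words form at least $\sigma^p/(2p)$ rotation classes.

Fix a symbol $a$. Choose primitive words $w_1,\dots,w_N$ of length $p$ from different classes, none equal to $a$. For $p=1$ this is possible because $\sigma-1\ge\lceil\sigma/2\rceil$. Let $v_j$ and $K_j$ be the prefixes of $w_jw_jw_j\cdots$ of lengths $L+k-1$ and $k$. Since $p\le k$, the $k$-mer $K_j$ occurs in $v_j$ exactly at the positions $0,p,2p,\dots$, that is, $\rho$ times. It occurs in no other $v_i$. It also occurs in no read consisting only of the symbol $a$; we call such reads \emph{fillers}.

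\emph{The datasets.} Put $\pi=1$ if $\lambda=L$, and $\pi=(\lambda-1)/(L-1)$ otherwise. In both cases $\pi\ge\lambda/(2L)$. A fraction $\pi$ of the reads will be \emph{long}, with $L$ positions, and the others will have one position. The average number of positions is then $\lambda$. Let
\[
b=\frac{\theta\lambda}{\gamma\rho},\qquad g_0=\frac{\gamma\alpha}\theta,\qquad g_1=\gamma .
\]
Then $Nb\le\lambda/(2p\rho)\le\pi$.

For $z\in\{0,1\}^N$, define $\D_z$ as follows. Among the long reads there are $N$ disjoint \emph{blocks} of $bn$ reads each. In block $j$, a fraction $g_{z_j}$ of the reads equal $v_j$. All other reads of $\D_z$ are fillers. Thus $f_{\D_z}(K_j)=bg_{z_j}\rho/\lambda$, which is $\theta$ if $z_j=1$ and $\alpha$ if $z_j=0$.

To obtain integer counts and a strict inequality, we first replace $(b,g_0,g_1)$ by a rational triple with
\[
Nb\le\pi,\qquad bg_1\rho/\lambda\ge\theta,\qquad bg_0\rho/\lambda<\alpha.
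\]
Such triples come arbitrarily close to the original one. For each of them, the datasets exist for arbitrarily large $n$, and any $\varepsilon$-separation for $\D_z$ determines $z$.

\emph{Recovering the bits.} Choose $z$ uniformly at random, and order the reads of $\D_z$ uniformly at random. We may assume that the algorithm requests exactly $m$ distinct indices. Whatever its choices, it then sees a uniform sample without replacement. This is within total variation distance $m^2/n$ of a sample with replacement. So $z$ can be recovered from $m$ independent reads with probability at least $1-\delta-m^2/n$.

Reveal in addition the block, if any, of each sampled read. The numbers $T_1,\dots,T_N$ of draws from the blocks are coordinates of a multinomial vector, and are independent of $z$. Given these numbers and $z$, the blocks are independent, and block $j$ yields $T_j$ Bernoulli trials of parameter $g_{z_j}$. Let $P_i^t$ be the law of $t$ trials of parameter $g_i$, and let
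\[
\beta(t)=\frac12\sum_{\omega\in\{0,1\}^t}\min\{P_0^t(\omega),P_1^t(\omega)\}.
\]
This is the least error probability for one uniform bit from $t$ trials, so it is nonincreasing in $t$. The posterior of $z$ is a product distribution. The best probability of recovering $z$ is therefore $\E\prod_j(1-\beta(T_j))$.

The coordinates of a multinomial vector are negatively associated. In particular, $\E\prod_jF_j(T_j)\le\prod_j\E F_j(T_j)$ for nonnegative nondecreasing functions $F_j$~\cite{jp}. Let $\bar\beta=\E\beta(T)$, where $T$ is binomial with parameters $m$ and $b$. Letting $n\to\infty$, we obtain
\[
1-\delta\le(1-\bar\beta)^N.
\]
The right side is continuous in $(b,g_0,g_1)$, so the inequality also holds for the original triple, which we use from now on. It follows that
\begin{equation}\label{eq:beta}
\bar\beta\le\frac1N\ln\frac1{1-\delta}\le\frac{2\delta}N.
\end{equation}

\emph{Proof of \eqref{eq:lb1}.} Note that $\E T=mb=u\theta/\gamma$. The all-zero outcome gives $\beta(t)\ge\frac12(1-\gamma)^t$. By Jensen's inequality and $-\ln(1-\gamma)\le\gamma(1+2\gamma)$, we get $\bar\beta\ge\frac12e^{-(1+2\gamma)u\theta}$. Now apply \eqref{eq:beta}.

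\emph{Proof of \eqref{eq:lb2}.} Let $g=\gamma\tau/\theta$, and let $Q$ be the law of $t$ trials of parameter $g$. Put $Z_i=\ln(Q(\omega)/P_i^t(\omega))$, with $\omega\sim Q$. Jensen's inequality gives
\[
2\beta(t)=\E e^{-\max\{Z_0,Z_1\}}\ge e^{-\E\max\{Z_0,Z_1\}}.
\]
Centering the $Z_i$ and using $\max\{x,y\}=(x+y+|x-y|)/2$, we have
\[
\E\max\{Z_0,Z_1\}\le\max_i\E Z_i+\tfrac12\sqrt{\operatorname{Var}(Z_0-Z_1)}.
\]
For the means, \eqref{eq:h} and \eqref{eq:C} give
\[
\E Z_i=t\big(h(g,g_i)+h(1-g,1-g_i)\big)\le t\left(\frac{\gamma C}\theta+\frac{2\gamma^2\varepsilon^2}{\theta^2}\right)\le t(1+16\gamma)\frac{\gamma C}\theta .
\]
For the variance, note that $0\le\ln\frac{1-g_0}{1-g_1}\le\frac{\gamma\varepsilon}{(1-\gamma)\theta}\le\frac\varepsilon\theta\le s$. Therefore
\[
\operatorname{Var}(Z_0-Z_1)=tg(1-g)\Big(s+\ln\frac{1-g_0}{1-g_1}\Big)^2\le4tgs^2=\frac{4t\gamma\varepsilon s}\theta .
\]
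Since $\varepsilon/\theta=1-e^{-s}\ge s/(1+s)$, we have $\varepsilon s\le(1+s)\varepsilon^2/\theta\le8(1+s)C$. Altogether,
\[
2\beta(t)\ge\exp\left(-(1+16\gamma)\frac{t\gamma C}\theta-\sqrt{8(1+s)\frac{t\gamma C}\theta}\right).
\]
The right side is convex in $t$. By Jensen's inequality, $2\bar\beta$ is at least its value at $t=u\theta/\gamma$. Together with \eqref{eq:beta}, this gives \eqref{eq:lb2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
We apply Lemma~\ref{lem:lower} with $m=m^*$, so that $u/A=m^*/\Lambda(\theta)$.

(i) For the upper bound, apply Proposition~\ref{prop:main} with $\min\{\varepsilon,\theta/2\}$ in place of $\varepsilon$. By \eqref{eq:C} and $\Lambda(\theta/2)\le2\Lambda(\theta)$, we get $m^*\le\lceil64\theta\Lambda(\theta)/\varepsilon^2\rceil$.

For the lower bound, take $\gamma=1/2$. This is allowed because $2p\theta\le2\theta(1+\log_2(1/\theta))\le3/8$. By \eqref{eq:N}, $\ln(N/(4\delta))\ge cA$ for an absolute constant $c>0$.

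If $\varepsilon>\theta/2$, then \eqref{eq:lb1} gives $m^*\ge c\Lambda(\theta)/(2\theta)\ge c\theta\Lambda(\theta)/(8\varepsilon^2)$. If $\varepsilon\le\theta/2$, then $s\le\ln2$, and \eqref{eq:lb2} gives $9uC+\sqrt{14uC}\ge cA$. Since $A>1$, this implies $uC\ge c'A$ for an absolute constant $c'>0$. Hence $m^*\ge c'\Lambda(\theta)/C\ge c'\theta\Lambda(\theta)/\varepsilon^2$.

The second expression in (i) follows from Lemma~\ref{lem:Lambda} and $k(k+1)\le\sigma^{2k}$.

(ii) We have $A\ge\lambda\Lambda(\theta)/L\to\infty$. Fix $\gamma\in(0,1/2]$. Since $\theta\to0$, eventually $2p\theta\le\gamma$, and \eqref{eq:N} gives $\ln(N/(4\delta))\ge(1-o(1))A$. Also $\Lambda(\theta)/C\to\infty$, so rounding is negligible. By passing to subsequences, we may assume that $s$ is bounded or that $s\to\infty$.

Suppose that $s$ is bounded. Then \eqref{eq:lb2} gives $\liminf m^*C/\Lambda(\theta)\ge1/(1+16\gamma)$. By \eqref{eq:A}, $\Lambda(\alpha)\le\Lambda(\theta)+sL/\lambda=(1+o(1))\Lambda(\theta)$. So Proposition~\ref{prop:main} gives $\limsup m^*C/\Lambda(\theta)\le1$. Let $\gamma\to0$.

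Suppose that $s\to\infty$. Then $C/\theta\to1$, and \eqref{eq:lb1} gives $\liminf m^*C/\Lambda(\theta)\ge1/(1+2\gamma)$. For the upper bound, fix $s_0>0$. Let $\varepsilon_0=\theta(1-e^{-s_0})$, and let $C_0$ be the corresponding value of $C$. Eventually $\varepsilon_0\le\varepsilon$, so the previous case gives $\limsup m^*C/\Lambda(\theta)\le\theta/C_0$. This ratio depends only on $s_0$, and tends to $1$ as $s_0\to\infty$. Let $\gamma\to0$ and $s_0\to\infty$.
\end{proof}

\section{Analysis of the $\varepsilon$-Approximation (Proposition~\ref{prop:approx})}\label{app:approx}
\begin{proof}
(i) We use the notation of Section~\ref{app:upper}. Put $d=\varepsilon/2$ and $q=d^2/(2(\varphi+d))$. Then $q\ge\varepsilon^2/(12\varphi)$, so $uq\ge A_p(\varphi)$ by \eqref{eq:u}. By \eqref{eq:h}, we have $h(\varphi+d,\varphi)\ge q$ and, for $0<y\le\varphi$,
\[
\frac{\partial}{\partial y}\big[h(y+d,y)\big]=-\frac{h(y,y+d)}y\le-\frac qy .
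\]
Integrating gives $h(f+d,f)\ge q(1+\ln(\varphi/f))$. If $f\ge d$, we also have
\[
h(f-d,f)\ge d^2/(2f)\ge q\varphi/f\ge q(1+\ln(\varphi/f)).
\]
So $|f_S-f|\ge d$ would imply $u\,h(f_S,f)\ge A_p(\varphi)(1+\ln(\varphi/f))\ge A_p(f)$, by \eqref{eq:A}. On $\mathcal G$, every $k$-mer therefore has $|f_S-f|<\varepsilon/2$. This proves (i).

(ii) Let $\varphi_0=\max\{\theta,\max_Kf_\D(K)\}\le\varphi$. Draw a first sample $S$ of $\lceil4\Lambda(\theta)/\theta\rceil$ reads, and suppose that $\mathcal G$ holds for it. If $f\ge\theta$, then $(\sqrt{f_S}-\sqrt f)^2<\theta/4$, so $f/4\le f_S\le9f/4$. If $f\le\theta$, then Lemma~\ref{lem:side}(b) with $(x,y)=(9\theta/4,\theta)$ gives $f_S<9\theta/4$. Hence
\[
\hat\varphi=\min\big\{1,\max\{\theta,4\max_Kf_S(K)\}\big\}\in[\varphi_0,9\varphi_0].
\]
Apply (i) with $\hat\varphi$ to a new, independent sample. By Lemma~\ref{lem:Lambda}, $\hat\varphi\Lambda(\hat\varphi)\le9\varphi_0\Lambda(\varphi_0)\le9\varphi\Lambda(\varphi)$ and $\Lambda(\theta)/\theta\le\varphi\Lambda(\varphi)/\varepsilon^2$. Both samples thus have the stated size.

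(iii) Let $\theta'=\max\{\theta,\varphi/32\}$, so that $\theta'<\varphi$ and $\theta'\le1/32$. In an $\varepsilon$-approximation at threshold $\theta$, the $k$-mers with estimate at least $\theta'-\varepsilon/2$ form an $\varepsilon$-separation at threshold $\theta'$. Moreover, $\theta'\Lambda(\theta')\ge\varphi\Lambda(\varphi)/32$. It therefore suffices to carry out the construction of Lemma~\ref{lem:lower}, with threshold $\theta'$ and $\gamma=1/2$, in such a way that all frequencies are at most $\varphi$.

For $\varphi=1$ no change is needed. Otherwise we change the fillers. There are at least $\sigma^k/(2k)\ge9L/(\lambda\varphi)$ rotation classes of primitive words of length $k$. The reads $v_j$ together contain at most $Np\le8/\varphi$ distinct $k$-mers. After discarding the classes that contain one of them, $F\ge L/(\lambda\varphi)$ classes remain. Choose a word $w$ in each of these classes, and use as fillers the prefixes of $www\cdots$ of the required lengths. Use the $F$ words equally often within each block, among the other long reads, and among the short reads.

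No filler shares a $k$-mer with any $v_j$, and the word used in a sampled filler is independent of $z$. So the proof of Lemma~\ref{lem:lower} is unchanged. A $k$-mer of a filler has frequency at most $L/(\lambda F)\le\varphi$. A $k$-mer of $v_j$ occurs at most $\rho$ times in $v_j$, and occurs in no different read. Its frequency is at most $bg_1\rho/\lambda$, which is below $\varphi$ for all rational triples close enough to the original one.
\end{proof}

\section{Analysis of the Comparison (Proposition~\ref{prop:compare})}\label{app:compare}
\begin{proof}
Write $\hat f=2f_S/L$. We show that, on $\mathcal G$, every $k$-mer satisfies
\begin{equation}\label{eq:sandwich}
\hat f-\varepsilon/2\le f\le L(\hat f+\varepsilon/2).
\end{equation}
Since $\psi(y)\ge Ly$, this implies all four conclusions of Proposition~\ref{prop:old}.

Let $f\ge\varepsilon/8$. Then $h(f_S,f)<\Lambda(\varepsilon/8)/m\le3L\varepsilon/8$. Taking $\xi=-\ln4$ in \eqref{eq:dual} gives $h(f_S,f)\ge\frac34(f-2f_S)$, so $f\le2f_S+L\varepsilon/2$. This is the right inequality in \eqref{eq:sandwich}. Taking $\xi=2$ gives $h(f_S,f)\ge2f_S-7f$, so $\hat f\le7f/L+3\varepsilon/8$. This gives the left inequality.

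Let $f<\varepsilon/8$. The right inequality is trivial. For $x=L\varepsilon/4\le1$ and $y=\varepsilon/8$, we have $h(x,y)\ge2x-7y\ge3L\varepsilon/8$. By \eqref{eq:u} and Lemma~\ref{lem:side}(b), $f_S<x$. That is, $\hat f<\varepsilon/2$.

Finally, \eqref{eq:new} is sufficient by Lemma~\ref{lem:Lambda}.
\end{proof}

It remains to justify the lower estimate of \eqref{eq:old} for $\sigma^k\ge1/\theta\ge3$. Put $x=\ell\lambda\theta\le1$ and $V=\lfloor\log_2\min\{2\ell L,\sigma^k\}\rfloor\ge1$. Then \eqref{eq:old} is at least $\frac{2\theta}{\lambda\varepsilon^2}\cdot\frac Vx$. If $x\ge\sqrt\theta$, then $2\ell L\ge2/\sqrt\theta$, so $V\ge\frac12\log_2(1/\theta)$. Otherwise $1/x>\theta^{-1/2}\ge\frac12\log_2(1/\theta)$. In both cases \eqref{eq:old} is at least $\theta\log_2(1/\theta)/(\lambda\varepsilon^2)$.

\end{document}
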